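\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{times,amsmath,amsfonts,amssymb,url}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\DeclareMathOperator*{\prob}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Validation Bound for Semantic Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Shalev-Shwartz and Shashua showed that $m$ examples can certify a
failure probability far below $1/m$, provided that a failure requires
several approximately independent events to occur together. Their
proof rests on Bernstein's inequality. We replace this ingredient by a
self-contained argument of a few lines, using the binomial theorem and
the first three terms of the exponential series. The usual step of
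solving a tail bound for the unknown probability is not needed, and
the constant $4$ in the original bound becomes $1$, which is optimal.
\end{abstract}

\section{Introduction}

A system that rarely fails is expensive to validate, because a test
that treats it as a black box has to run long enough for failures to
show up. Shalev-Shwartz and Shashua \cite{SS16} showed how to avoid
this cost when the system is assembled from meaningful parts, a design
they call semantic abstraction. Suppose, for instance, that a braking
module fails exactly when an obstacle is present, the camera reports a
clear road, and the radar does too. Each of the three events may be
frequent enough to measure. If they are approximately independent,
the three measurements together bound the probability of an accident
that we have never observed.

Their main result \cite[Corollary 1]{SS16} makes this precise. Almost
all the work in its proof goes into a statement about one event. If
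the event has probability $p$, and its frequency in $m$ independent
trials is $\hat p$, then for every $a>0$, with probability at least
$1-e^{-am}$,
\begin{equation} \label{eq:goal}
p ~\le~ \hat p + \sqrt{2a\hat p} + Ca ~.
\end{equation}
In \cite{SS16} this is quoted, with $C=4$, from
\cite[Lemma B.10]{MLbook}, where it is derived from Bernstein's
inequality.

The simplest earlier proof of \eqref{eq:goal} that we know has two
stages. The first is the multiplicative Chernoff bound (see
\cite{HR90,Mulzer}): an exponential moment, a second order estimate
and a choice of the exponent show that $p \le \hat p+\sqrt{2ap}$ with
probability at least $1-e^{-am}$. Here the unknown $p$ appears on both
sides. The second stage therefore solves a quadratic inequality to get
$p \le \hat p+a+\sqrt{a^2+2a\hat p}$, as in \cite[Theorem 1]{BaiLam},
and splitting the square root then gives $C=2$. The route through
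relative entropy and the refined Pinsker inequality
\cite[Section 3.6.4]{Seldin} leads to the same quadratic.

In this note we dispense with the second stage, without making the
first any harder. The observation is that for $C=1$, the right-hand
side of \eqref{eq:goal} at a frequency $q>0$ is a truncated
exponential series:
\[
q+\sqrt{2aq}+a ~=~ q\left(1+\lambda+\lambda^2/2\right) ~,
\qquad \lambda=\sqrt{2a/q} ~.
\]
Substituting this into the binomial sum proves \eqref{eq:goal} at
once.

The ingredients are classical. Bounding a tail by completing a
weighted binomial sum is Chv\'atal's form of the Chernoff method
\cite{Chvatal} (see also \cite[Section 3.2]{Mulzer}). Measuring the
deviation relative to the observed frequency appears in Shiu
\cite{Shiu}, who continues with a Pad\'e approximation and the
quadratic formula. The expression $y=1+\sqrt{2v}+v$ is familiar from
the chi-square tail bound of Laurent and Massart \cite{LM00}, and the
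fact that it satisfies $y-1-\log y\ge v$, which is equivalent to our
Taylor estimate, is contained in Chatzigeorgiou's bounds on the
Lambert function \cite[Theorem 1]{Chatz}. That fact and Chernoff's
bound together already imply $C=1$. Our contribution is thus the short
derivation, rather than a new concentration inequality. None of the
cited results is used in the proofs below.

\section{Main Results}

Fix a distribution $D$ over a domain $X$. We identify a boolean
function $z : X \to \{0,1\}$ with the event $z(x)=1$, and write
$\prob[z]$ for its probability when $x \sim D$. Logarithms are
natural. Let $h$ indicate a failure of the whole system, and let
$g_1,\ldots,g_k$ indicate failures of its sub-modules.

We begin with the end-to-end baseline of \cite{SS16}. Suppose that a
test sees only the values of $h$ on $m$ independent examples. It must
accept if $\prob[h]\le\epsilon$ and reject if $\prob[h]\ge 2\epsilon$,
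each with probability at least $2/3$, where $0<\epsilon\le 1/2$. The
case $\prob[h]=0$ forces it to accept the all-zero sample with
probability at least $2/3$. When $\prob[h]=2\epsilon$, that sample has
probability at least $1-2\epsilon m$. Hence
$\frac23(1-2\epsilon m)\le\frac13$, that is, $m \ge 1/(4\epsilon)$.

One can do better for a sub-module whose failure $g$ is a conjunction
of events that satisfy the following condition from \cite{SS16}.

\begin{definition}[approximate independence]
For $c \ge 0$, an event $z$ is $c$-approximately independent of an
event $w$ if
\[
\prob[z \land w] ~\le~ c\,\prob[z]\,\prob[w] ~.
\]
\end{definition}
This is the condition $\prob[z | w]\le c\,\prob[z]$, written so that
it also makes sense when $\prob[w]=0$. Approximate independence of a
list of events refers to their conjunction, the empty conjunction
being the sure event.

The next lemma is \eqref{eq:goal} with $C=1$.

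\begin{lemma} \label{lem:coin}
Let $\hat p$ be the frequency, in $m$ independent trials, of an event
of probability $p$. Let $a>0$ and $u(s)=s+\sqrt{2as}+a$. Then
$\prob[u(\hat p)<p] \le e^{-am}$.
\end{lemma}
\begin{proof}
The function $u$ increases continuously from $u(0)=a$ to infinity. If
$p\le a$, the event $u(\hat p)<p$ is empty. Otherwise $p=u(q)$ for
some $q\in(0,p)$, and the event is $\hat p<q$. With
$\lambda=\sqrt{2a/q}$,
\[
p ~=~ q+\lambda q+a ~=~ q\left(1+\lambda+\lambda^2/2\right)
~\le~ q\,e^{\lambda} ~.
\]
So $p^r \le e^{\lambda q m} q^r$ for $0 \le r<qm$. By the binomial
theorem and $1+x\le e^x$,
\[
\prob[\hat p<q]
~=~ \sum_{0\le r<qm}\binom{m}{r}p^r(1-p)^{m-r}
~\le~ e^{\lambda q m}\,(q+1-p)^m
~\le~ e^{(\lambda q+q-p)m}
~=~ e^{-am} ~.
\]
\end{proof}

The main result now follows by multiplying the individual bounds, as
in \cite{SS16}.

\begin{corollary} \label{cor:main}
Let $g=z_1\land\ldots\land z_T$, where each $z_t$ is
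$c_t$-approximately independent of $z_1,\ldots,z_{t-1}$. Draw
$x_1,\ldots,x_m$ independently from $D$, and put
$\hat p_t=\frac1m\sum_{i=1}^m z_t(x_i)$. For any $\delta\in(0,1)$, the
inequality
\[
\prob[g] ~\le~ \prod_{t=1}^T c_t \left(
\hat p_t+\sqrt{\frac{2\hat p_t\log(T/\delta)}{m}}
+\frac{\log(T/\delta)}{m}\right)
\]
holds with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Take $a=\log(T/\delta)/m$ in Lemma~\ref{lem:coin}. Each of the $T$
inequalities $\prob[z_t]\le u(\hat p_t)$ fails with probability at
most $\delta/T$, so all of them hold with probability at least
$1-\delta$. When they do, applying approximate independence to
$z_T,z_{T-1},\ldots,z_1$ in turn gives
$\prob[g]\le\prod_t c_t\prob[z_t]\le\prod_t c_t\,u(\hat p_t)$.
\end{proof}

Corollary 1 of \cite{SS16} has the same hypotheses and the larger last
term $4\log(T/\delta)/m$, so it follows in full. If none of the $z_t$
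occurs in the sample, the bound above is smaller than the original one
by a factor of $4^T$.

The coefficient $1$ of the last term cannot be replaced by any
constant $b\in[0,1)$. To see this, take $T=1$, $c_1=1$ and
$\prob[z_1]=b'\log(1/\delta)/m$, where $b<b'<1$ and $m$ is large. The
modified bound is false whenever $\hat p_1=0$. This has probability
$(1-\prob[z_1])^m$, which tends to $\delta^{b'}>\delta$ as
$m\to\infty$.

It remains to pass from the sub-modules to the whole system. This step
can also be shortened, by using a plain union bound in place of
repeated conditioning.

\begin{lemma} \label{lem:system}
Let $w=\lnot g_1\land\ldots\land\lnot g_k$ and suppose that
$\prob[w]>0$. Then
\[
\prob[h] ~\le~ \sum_{j=1}^k\prob[g_j] ~+~ \prob[h | w] ~.
\]
\end{lemma}
\begin{proof}
If $h$ occurs, then so does one of $g_1,\ldots,g_k$ or $h\land w$. Add
up their probabilities and use $\prob[h\land w]\le\prob[h | w]$.
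\end{proof}
This contains \cite[Lemma 2]{SS16}, which assumes $\prob[w]\ge 1/2$
and has a factor of $2$ in front of the sum.

In conclusion, a black-box test needs order $1/\epsilon$ examples to
certify a failure probability of $\epsilon$, whereas approximate
independence allows a certificate that is a product of $T$ small
factors. Proving the latter takes only the binomial theorem, two
Taylor estimates for the exponential function, and the union bound.

\end{document}
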